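# A Short Proof of the Storage Bounds for Hopfield Models with Markov Patterns, with a Correction in the Semantic Case

Claude

*Autonomous unpublished manuscript*

Keywords: Hopfield model, storage capacity, Markov chains, exponential inequalities

AMS Subject Classification: 82C32 (Primary), 60F10, 60K35 (Secondary)

Short title: Storage of Markov Patterns

**Abstract**

We revisit Löwe's four theorems on the storage of $N/(\gamma\log N)$ fixed points, and of $\alpha N$ patterns behind energy barriers, when the patterns come from a symmetric two-state Markov chain with holding probability $p$. For spatial correlations we give a short proof of both theorems, for all $0<p<1$ and with the original constants. For semantic correlations the same proof works when $1/3<p<2/3$, with larger constants $\gamma$ if $p\ne1/2$. A correction is necessary, because we show that the two semantic theorems are false as originally stated. The range $1/3<p<2/3$ is exact for both, and our constant for the stability of a single pattern is sharp.

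## 1 Introduction

An associative memory should recover a stored piece of information from a corrupted copy of it. In the Hopfield model [Ho82] the information consists of patterns $\xi^1,\dots,\xi^M\in\{-1,+1\}^N$, where $M=M(N)$. They determine the couplings and the Hamiltonian

$$J_{ij}=\frac1N\sum_{\mu=1}^M\xi_i^\mu\xi_j^\mu,\qquad H_N(\sigma)=-\frac12\sum_{i,j=1}^NJ_{ij}\sigma_i\sigma_j=-\frac1{2N}\sum_{\mu=1}^M\langle\sigma,\xi^\mu\rangle^2. \tag{1}$$

Retrieval lowers $H_N$. One therefore asks how large $M$ may be if each pattern is to lie at, or near, a local minimum.

For independent unbiased patterns, McEliece et al. [MPRV87] showed that of the order $N/\log N$ patterns can be fixed points of the dynamics. Upper bounds are due to Bovier [B99]. Newman [N88] proved that $\alpha N$ patterns are surrounded by energy barriers if $\alpha$ is small.

Löwe [L98] studied both questions for arrays $(\xi_i^\mu)$ that are Markov chains in $\mu$ (semantic correlation) or in $i$ (spatial correlation). His arguments diagonalize transfer matrices, center quadratic forms in Markov variables, replace these variables by Gaussians, and estimate the resulting determinants. Löwe and Vermet [LV05] later related the fixed point capacity to moderate deviations. De Marzo and Iannelli [DI22] study spatial correlations by simulations and a signal-to-noise analysis, and Stojnic [S26] treats a different model, with noisy copies of independent patterns. We know of no other proof of the barrier statements of [L98].

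Here we treat both kinds of correlation together, starting from one estimate for *linear* forms in a Markov chain. For fixed points we condition on one chain, after which the local field is a sum of independent linear forms. For barriers we write the energy difference as the scalar product of two vectors, and apply the Cauchy–Schwarz inequality to their fluctuations.

This proves the spatial Theorems 2.2 and 2.4 of [L98] in full. **It does not prove the semantic Theorems 2.1 and 2.3 of [L98] as stated, and we show that those statements are false.** The obstruction is the following. With $\rho=2p-1$, the overlap of the patterns $\nu$ and $\mu$ is about $\rho^{|\mu-\nu|}$. At a given site, $\xi^\nu$ therefore votes with weight $1$, while the other patterns may vote against it with total weight $2|\rho|/(1-|\rho|)$. A positive margin is guaranteed only if $|\rho|<1/3$. We prove corrected theorems in this range, together with converses. All references to statements and formulas of [L98] are to its preprint version.

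Several ingredients are borrowed. The union bounds over sites and over Hamming spheres follow [MPRV87] and [N88]. The one-step centering of a Markov chain is used in [L98]. Norm estimates and Gaussian linearization are standard tools for the Hopfield model [BG98], and the last step of Lemma 3.3 is the usual argument for sub-Gaussian vectors (see [HKZ12]). No result of [L98] is used.

Section 2 gives the definitions and the theorems, and Section 3 contains three lemmas. Section 4 proves the four storage theorems and then the two converses.

## 2 The Setup and the Main Results

We use two notions of storage. A pattern $\xi^\nu$ is *stable* if it is a fixed point of the map $\sigma\mapsto(\operatorname{sgn}\sum_{j\ne i}J_{ij}\sigma_j)_i$. Put

$$S_i^\nu=\sum_{j\ne i}\sum_{\mu=1}^M\xi_i^\nu\xi_j^\nu\xi_i^\mu\xi_j^\mu .$$

Then $\xi^\nu$ is stable if $S_i^\nu>0$ for all $i$, and it is not stable if $S_i^\nu<0$ for some $i$.

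The pattern $\xi^\nu$ has an *$(\varepsilon,\delta)$-barrier* if

$$H_N(\sigma)\ge H_N(\xi^\nu)+\varepsilon N$$

for every $\sigma$ at Hamming distance $\lfloor\delta N\rfloor$ from $\xi^\nu$.

Fix $0<p<1$. By a *chain* we mean a sequence $X_j=X_{j-1}\eta_j$, where $X_1,\eta_2,\eta_3,\dots$ are independent signs, $X_1$ is uniform, and $P(\eta_j=1)=p$. The patterns are cut from one infinite array $(\xi_i^\mu)$. They are *semantically correlated* if the sequences $(\xi_i^\mu)_\mu$, $i\ge1$, are independent chains. They are *spatially correlated* if the sequences $(\xi_i^\mu)_i$, $\mu\ge1$, are independent chains. Set

$$\rho=2p-1,\qquad \kappa=\frac{1+\rho^2}{1-\rho^2}=\frac{p^2+(1-p)^2}{2p(1-p)},\qquad \theta=1-\frac{2|\rho|}{1-|\rho|}.$$

Note that $\theta>0$ exactly when $1/3<p<2/3$.

**Theorem 2.1** *Let the patterns be semantically correlated with $1/3<p<2/3$, and let $M=\lfloor N/(\gamma\log N)\rfloor$.*

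1. *If $\gamma>6\kappa/\theta^2$, then almost surely all patterns are stable for all large $N$.*
2. *If $\gamma\ge4\kappa/\theta^2$, then the probability that all patterns are stable tends to one.*
3. *If $\gamma>2\kappa/\theta^2$, then each fixed pattern is stable with probability tending to one.*

**Theorem 2.2** *Let the patterns be spatially correlated with $0<p<1$, and let $M=\lfloor N/(\gamma\log N)\rfloor$. Then the three conclusions of Theorem 2.1 hold for $\gamma>6\kappa$, $\gamma\ge4\kappa$ and $\gamma>2\kappa$, respectively.*

For the second notion of storage the capacity is linear in $N$.

**Theorem 2.3** *Let the patterns be semantically correlated with $1/3<p<2/3$. There are $\alpha_c>0$, $\varepsilon>0$ and $0<\delta<1/2$, depending only on $p$, with the following property. If $M\le\alpha_cN$, then almost surely all patterns have an $(\varepsilon,\delta)$-barrier for all large $N$.*

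**Theorem 2.4** *For spatially correlated patterns, the conclusion of Theorem 2.3 holds for every $0<p<1$.*

In [L98], Theorems 2.1 and 2.3 are stated for every $p$, and the former has $1-\rho^4$ in place of $\kappa/\theta^2$. The next two results rule these statements out. Write $\theta_+=\max(\theta,0)$.

**Theorem 2.5** *Let the patterns be semantically correlated, and let $M=\lfloor N/(\gamma\log N)\rfloor$, where $\gamma>0$ and $\gamma\theta_+^2<2\kappa$. Then for every sufficiently large fixed $\nu$, the probability that $\xi^\nu$ is stable tends to zero.*

**Theorem 2.6** *Let the patterns be semantically correlated with $p\notin(1/3,2/3)$. Suppose that $M\to\infty$ and $M/N\to0$. Then for all $\varepsilon>0$ and $0<\delta<1/2$, the probability that $\xi^{\lfloor M/2\rfloor}$ has an $(\varepsilon,\delta)$-barrier tends to zero.*

Thus the range of $p$ in Theorems 2.1 and 2.3 cannot be enlarged, and the constant in part 3 of Theorem 2.1 is sharp. Taking $\gamma=2$ in Theorem 2.5 contradicts part 3 of [L98, Theorem 2.1] for every $p\ne1/2$. For $p\notin(1/3,2/3)$, all three conclusions fail for every $\gamma$. We do not determine the optimal constants in parts 1 and 2 when $1/3<p<2/3$.

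## 3 Preliminaries

Let $\|\cdot\|$ be the Euclidean norm and put $K=1/(1-|\rho|)$. If $X$ is a chain of length $\ell$, we call $U=(X_kX_j)_{j\le\ell}$ a chain *pinned at $k$*. Its mean vector $m$ and its second moment matrix $\Sigma$ are given by

$$m_j=\rho^{|j-k|},\qquad \Sigma_{jl}=\rho^{|j-l|}.$$

The $k$-th coordinate of $U$ equals $1$, so summing geometric series gives

$$\langle U,m\rangle\ge\theta\quad\text{for every outcome},\qquad \|m\|^2\le\kappa. \tag{2}$$

The first lemma is our estimate for linear forms.

**Lemma 3.1** *Let $Y$ be a chain or a pinned chain of length $\ell$. Let $a\in\mathbb R^\ell$ and $F=\langle a,Y-EY\rangle$. Then*

$$\log Ee^F\le\tfrac12K^2\|a\|^2 \tag{3}$$

*and*

$$\big|\log Ee^F-\tfrac12\operatorname{Var}F\big|\le K^3\ell\,\|a\|_\infty^3. \tag{4}$$

**Proof:** Let $k$ be the pinned index, or $k=1$ if $Y$ is not pinned. Reveal the coordinates in the order $k,k+1,\dots,\ell,k-1,\dots,1$. Put $d_k=Y_k-EY_k$. For $j\ne k$ put $d_j=Y_j-\rho Y_{j'}$, where $j'$ is the neighbor of $j$ closer to $k$. Given the past, $d_j$ has mean zero, lies in an interval of length $2$, and has a nonrandom variance, equal to $1-\rho^2$ if $j\neq k$.

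Iterating $Y_j-EY_j=\rho(Y_{j'}-EY_{j'})+d_j$ gives

$$F=\sum_jb_jd_j,\qquad b_j=\sum_{r\ge0}\rho^ra_{j\pm r},$$

where the index $j\pm r$ moves away from $k$ within $\{1,\dots,\ell\}$. In the pinned case $d_k=0$, and we take $b_k=0$. The triangle inequality on each side of $k$ yields $\|b\|\le K\|a\|$ and $\|b\|_\infty\le K\|a\|_\infty$.

Let $\psi_j(t)=\log E(e^{td_j}\mid\text{past})$. Its second and third derivatives are the variance and third central moment of a law on an interval of length $2$. Hence $\psi_j''\le1$ and $|\psi_j'''|\le2$, and Taylor's formula gives

$$\psi_j(t)\le\tfrac12t^2,\qquad \big|\psi_j(t)-\tfrac12t^2\operatorname{Var}d_j\big|\le|t|^3.$$

Now integrate out the $d_j$ in reverse order and use $\operatorname{Var}F=\sum_jb_j^2\operatorname{Var}d_j$. □

The second lemma controls the local fields. It uses the bounded differences inequality [McD89]: if $V$ is a function of at most $\ell$ independent variables, and changing any one of them changes $V$ by at most $c$, then $\log Ee^{\lambda(V-EV)}\le\ell c^2\lambda^2/8$.

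**Lemma 3.2** *Let $U,U^{(1)},\dots,U^{(n)}$ be independent chains of length $\ell$, pinned at the same index. For $t\ge0$,*

$$\log E\exp\Big(-t\sum_{r=1}^n\langle U,U^{(r)}\rangle\Big)\le-\theta nt+\tfrac12\kappa\ell nt^2+K^4\ell\,(nt^3+n^2t^4).$$

**Proof:** Given $U$, the summands are independent. Each has mean $\langle U,m\rangle\ge\theta$ and variance at most $V=\langle U,\Sigma U\rangle$. By (4), the conditional expectation of the exponential is at most

$$\exp\big(-\theta nt+\tfrac12nt^2V+K^3\ell nt^3\big).$$

In terms of the independent signs that generate $U$,

$$V=\ell+2\sum_{j<l}\rho^{l-j}\eta_{j+1}\cdots\eta_l .$$

So $EV\le\kappa\ell$, and changing $\eta_h$ changes $V$ by at most $4\sum_{j<h\le l}|\rho|^{l-j}\le4K^2$. Apply the bounded differences inequality with $\lambda=nt^2/2$. □

The third lemma controls the energy. Fix $\nu$ and define vectors in $\mathbb R^M$ by

$$U_i=(\xi_i^\nu\xi_i^\mu)_{\mu\le M},\qquad W_I=\sum_{i\in I}(U_i-m)\quad\text{for } I\subset\{1,\dots,N\}.$$

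Here the vector $m$, and a number $s$ measuring the signal, are chosen as follows.

- In the semantic case, $m=(\rho^{|\mu-\nu|})_{\mu\le M}$ and $s=\theta$. The $U_i$ are then independent chains pinned at $\nu$.
- In the spatial case, $m$ is the $\nu$-th unit vector and $s=1$.

In both cases

$$\langle U_i,m\rangle\ge s,\qquad\|m\|^2\le\kappa. \tag{5}$$

**Lemma 3.3** *For either kind of correlation, every nonempty $I$ and every $a\in\mathbb R^M$,*

$$Ee^{\langle a,W_I\rangle}\le e^{K^2|I|\,\|a\|^2/2}\qquad\text{and}\qquad E\exp\frac{\|W_I\|^2}{4K^2|I|}\le2^{M/2}.$$

**Proof:** In the semantic case, apply (3) to each of the independent vectors $U_i$. In the spatial case the $\nu$-th coordinate of $W_I$ vanishes. Given $\xi^\nu$, the other coordinates are independent linear forms in the chains $\xi^\mu$, with coefficient vectors of squared norm $|I|$. So (3) again gives the first inequality.

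For the second, put $a=g/(K\sqrt{2|I|})$ in the first and average over an independent standard Gaussian vector $g\in\mathbb R^M$. The left side becomes the required expectation, and the right side becomes $Ee^{\|g\|^2/4}=2^{M/2}$. □

## 4 Proofs

Under the hypotheses of each of Theorems 2.1–2.4 we have $s>0$. This lets us prove them in pairs.

**Proof of Theorems 2.1 and 2.2:** Fix $i$ and $\nu$. In the semantic case

$$S_i^\nu=\sum_{j\ne i}\langle U_i,U_j\rangle,$$

and Lemma 3.2 applies with $(\ell,n)=(M,N-1)$. In the spatial case the vectors $Y^\mu=(\xi_i^\mu\xi_j^\mu)_{j\le N}$ are independent chains pinned at $i$, and

$$S_i^\nu=N-M+\sum_{\mu\ne\nu}\langle Y^\nu,Y^\mu\rangle .$$

Here the lemma applies with $(\ell,n)=(N,M-1)$.

Take $t=s/(\kappa M)$. In both cases $tM=O(1)$ and $\ell(nt^3+n^2t^4)=O(N^2/M^3)=o(1)$. Therefore, uniformly in $i$ and $\nu$,

$$\log P(S_i^\nu\le0)\le\log Ee^{-tS_i^\nu}\le-stN+\tfrac12\kappa NMt^2+O(1)=-\frac{s^2N}{2\kappa M}+O(1).$$

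Thus $P(S_i^\nu\le0)=O(N^{-c})$ with $c=\gamma s^2/(2\kappa)$.

Summing over $i$ gives $O(N^{1-c})$, which tends to zero if $c>1$. This is part 3. Summing also over $\nu$ gives $O(N^{2-c}/\log N)$. This tends to zero if $c\ge2$, which is part 2. It is summable in $N$ if $c>3$, so part 1 follows from the Borel–Cantelli lemma. □

**Proof of Theorems 2.3 and 2.4:** Let $0<\delta<1/2$, to be chosen below. Put $\alpha_c=\delta$, $k=\lfloor\delta N\rfloor$ and $\beta=2\delta\log(e/\delta)$. By Lemma 3.3 and Markov's inequality,

$$P\big(\|W_I\|^2>4K^2|I|\beta N\big)\le2^{\delta N/2}e^{-\beta N}.$$

Apply this to all $\nu$, to the at most $(e/\delta)^{\delta N}$ sets $I$ of size $k$, and to their complements. The total probability is at most $2N(\sqrt2\,\delta/e)^{\delta N}$, which is summable. So almost surely, for all large $N$, all $\nu$ and all $I$ of size $k$,

$$\|W_I\|\le2KN\sqrt{\delta\beta},\qquad\|W_{I^c}\|\le2KN\sqrt\beta. \tag{6}$$

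Let $\sigma$ differ from $\xi^\nu$ exactly on $I$, and put $A=\sum_{i\in I}U_i$ and $B=\sum_{i\notin I}U_i$. By (1),

$$H_N(\sigma)-H_N(\xi^\nu)=\frac{\|A+B\|^2-\|B-A\|^2}{2N}=\frac2N\langle A,B\rangle .$$

By (5), (6) and the Cauchy–Schwarz inequality,

$$\begin{aligned}\langle A,B\rangle&=(N-k)\langle A,m\rangle+k\langle m,W_{I^c}\rangle+\langle W_I,W_{I^c}\rangle\\&\ge s\,k(N-k)-\delta N^2\Big(2K\sqrt{\kappa\beta}+4K^2\beta/\sqrt\delta\Big).\end{aligned}$$

The last bracket tends to zero with $\delta$. Fix $\delta$ so that it is at most $s/4$. For large $N$ we have $k(N-k)\ge\delta N^2/2$, and hence $\langle A,B\rangle\ge s\delta N^2/4$. This gives the barrier with $\varepsilon=s\delta/2$. □

The four storage theorems are now proved. The rest of the paper concerns only the failure of the original semantic statements.

**Remark 4.1** Formula (21) of [L98] factorizes an exponential moment over $j$. The terms $\langle U_i,U_j\rangle$ share the vector $U_i$, however, and for $\rho\ne0$ they are independent only after conditioning on it. Conditioning produces the random drift $\langle U_i,m\rangle$, and with it the constant $\theta$. Similarly, the proof of [L98, Theorem 2.3] factorizes the moment generating function of its linear term over $\delta(1-\delta)N^2$ pairs of sites, although only $N$ independent chains are present.

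From now on the patterns are semantically correlated. Replacing $\xi^\mu$ by $(-1)^\mu\xi^\mu$ turns $\rho$ into $-\rho$, and it affects neither the $S_i^\nu$ nor the existence of barriers. We may therefore assume $\rho\ge0$.

The next proof uses a case of the Gärtner–Ellis theorem [DZ98, Theorem 2.3.6]. Suppose that $v_N\to\infty$, that $c>0$, and that real random variables $Y_N$ satisfy $v_N^{-1}\log Ee^{\lambda v_NY_N}\to c\lambda^2/2$ for all $\lambda\in\mathbb R$. Then $\liminf v_N^{-1}\log P(Y_N<-x)\ge-x^2/(2c)$ for every $x>0$.

**Proof of Theorem 2.5:** Choose $x>\theta_+$ with $\gamma x^2<2\kappa$. Then choose an integer $R\ge1$ with $x':=\theta+4K\rho^{R+1}<x$, and fix $\nu>R$. Put $n=\lfloor N/\log N\rfloor$, $I=\{1,\dots,n\}$ and $W=W_{I^c}$. For $i\in I$,

$$S_i^\nu=(N-1)\langle U_i,m\rangle+\langle U_i,W\rangle+\langle U_i,W_{I\setminus\{i\}}\rangle. \tag{7}$$

By Lemma 3.3, applied given $U_i$, the last term exceeds $(x-x')N/4$ with probability at most $\exp(-c\log^2N)$, for some $c>0$. It therefore suffices to show that, with probability tending to one, the first two terms add up to at most $-(x-x')N/2$ for some $i\in I$. Given $W$, these $n$ events are independent.

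We first describe a typical $W$. Let $\Gamma=\Sigma-mm^T$ be the covariance matrix of $Z_j=U_j-m$. Its operator norm is at most $2K$, and $\operatorname{tr}\Gamma^2=\kappa M+O(1)$. Consider

$$\langle W,\Gamma W\rangle=\sum_{j,j'>n}\langle Z_j,\Gamma Z_{j'}\rangle .$$

Its mean is $(N-n)\operatorname{tr}\Gamma^2\sim\kappa NM$. Terms belonging to different unordered pairs $\{j,j'\}$ are uncorrelated. The diagonal terms are $O(M)$, and the others have second moment $\operatorname{tr}\Gamma^4=O(M)$. So the variance is $O(NM^2+N^2M)=o(N^2M^2)$. Lemma 3.3 also bounds the tails of each coordinate of $W$. Hence there are sets $\mathcal W_N$ with $P(W\in\mathcal W_N)\to1$ such that, uniformly for $w\in\mathcal W_N$,

$$\|w\|_\infty\le\sqrt N\log N,\qquad\langle w,\Gamma w\rangle\sim\kappa NM .$$

Along any sequence $w\in\mathcal W_N$ we have $\langle m,w\rangle=o(N)$, and (4) gives

$$\frac1{\log N}\log E\exp\Big(\lambda\log N\,\frac{\langle U_1,w\rangle}N\Big)\to\frac{\kappa\lambda^2}{2\gamma}.$$

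By the Gärtner–Ellis theorem,

$$P\big(\langle U_1,w\rangle<-xN\big)\ge N^{-\gamma x^2/(2\kappa)-o(1)}. \tag{8}$$

Since the sequence was arbitrary, this holds uniformly on $\mathcal W_N$.

In each outcome $u$ of the event in (8), overwrite the coordinates with $1\le|\mu-\nu|\le R$ by $-1$. This map is at most $4^R$-to-one, and it multiplies the probability of an outcome by at least $(1-p)^{2R+2}$. It changes $\langle u,w\rangle$ by $o(N)$, and afterwards

$$\langle u,m\rangle\le1-2\sum_{r=1}^R\rho^r+2\sum_{r>R}\rho^r=x'.$$

So given $W=w\in\mathcal W_N$, each of our $n$ independent events has probability at least $N^{-\gamma x^2/(2\kappa)-o(1)}$. Since $\gamma x^2<2\kappa$, at least one of them occurs with probability tending to one. □

**Proof of Theorem 2.6:** Now $1/3\le\rho<1$. Let $(X_j)_{j\in\mathbb Z}$ be the stationary two-sided chain. For a measurable function $f$ of $X$ with values in $[-1,1]$, put $\hat f(j)=E(fX_j)$. Call $f$ *good* if $\|\hat f\|^2\ge\kappa$. In Steps 1–3 we construct a good $f$ with $\hat f(0)=1-2\delta$. Step 4 turns it into a configuration of low energy.

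*Step 1: small distances.* In this step write $U=(X_0X_j)_{j\in\mathbb Z}$ and $m=EU$, so that $\|m\|^2=\kappa$. For $k\ge1$ let $G_k$ be the event that $X_j=-X_0$ for all $1\le|j|\le k$, and put $f_k=X_0(1-2\cdot\mathbf 1_{G_k})$. Given $G_k$, the $j$-th coordinate of $U$ has mean $-\rho^{|j|-k}$ for $|j|\ge k$. Thus

$$\delta_k:=P(G_k)=(1-p)^2p^{2k-2},\qquad g_k:=E\big(\langle U,m\rangle\mid G_k\big)=\theta+\frac{2\rho^{k+1}}{1-\rho^2}.$$

Since $\rho\ge1/3$,

$$g_1=1-\frac{2\rho}{1-\rho^2}\le1-\frac94\rho\le\frac9{16}(1-\rho)^2=\frac94\delta_1 .$$

Moreover $g_{k+1}\le\rho g_k$ because $\theta\le0$, and $\delta_{k+1}=p^2\delta_k\ge\rho\delta_k$. By induction, $g_k\le\frac94\delta_k$ for all $k$.

Let $f=(1-u)f_k+uf_{k+1}=X_0(1-2\varphi)$ with $0\le u\le1$, and put $d=E\varphi$ and $v=E(\varphi U)$. Then $\hat f=m-2v$, so $f$ is good as soon as $\langle m,v\rangle\le\|v\|^2$. Both $\delta_k$ and $\delta_{k+1}$ lie in $[\delta_k/3,\delta_k]$, and on this interval $3z^2\le4\delta_kz-\delta_k^2$. Hence

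$$\langle m,v\rangle\le\tfrac94\big((1-u)\delta_k^2+u\delta_{k+1}^2\big)\le\tfrac34(4\delta_kd-\delta_k^2)\le3d^2\le\|v\|^2,$$

where the last step uses $v_0=d$ and $v_{\pm1}=-d$. Since $\hat f(0)=1-2d$, this covers all $\delta\in(0,\delta_1]$.

*Step 2: one more segment.* The function $f_1$ is the majority of $X_{-1},X_0,X_1$, a mixture state of the kind studied in [AGS85]. With $q=(1+\rho^2)/2$, the formula $\hat f=m-2v$ gives

$$\hat f_1(0)=1+\rho-q,\qquad\hat f_1(\pm k)=q\rho^{k-1}\quad(k\ge1).$$

Let $\tau$ be the first $k\ge0$ with $X_{-k}=X_{1+k}$, and let $h$ be this common value. A disagreeing pair is followed by another one with probability $q$. So $P(\tau=0)=p$, and $P(\tau=k)=(1-p)(1-q)q^{k-1}$ for $k\ge1$. By symmetry,

$$\hat h(-k)=\hat h(1+k)=c_k:=\tfrac12E\big(h(X_{-k}+X_{1+k})\big).$$

The event $\tau>k$ contributes nothing to $c_k$. The Markov property therefore gives $c_0=p$ and $c_k=\rho c_{k-1}+P(\tau=k)$. Since $p(q-\rho)=(1-p)(1-q)$, the solution is $c_k=pq^k$.

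Summing geometric series, we find

$$\begin{aligned}
D_1&:=\|\hat f_1\|^2-\kappa=\tfrac14(1-\rho^2)(4\rho-1-\rho^2),\\
D_2&:=\|\hat h\|^2-\kappa=\frac{\rho-q^2}{1-q^2},\\
D_3&:=\langle\hat f_1,\hat h\rangle-\kappa=p(1+\rho-q)+\frac{pq(1+q)}{1-\rho q}-\kappa\\
&\phantom{:}=\frac{(-3+6\rho+5\rho^2)+\rho^3(4-\rho-2\rho^2-\rho^3)}{4(1+\rho)(2+\rho+\rho^2)}.
\end{aligned}$$

For $1/3\le\rho\le1/2$ we have the following bounds.

- $D_1\ge\frac14\cdot\frac34\cdot\frac29>\frac1{28}$.
- $D_2\ge\frac1{28}$, with equality at $\rho=1/3$, because its numerator increases and its denominator decreases.
- $D_3\ge-\frac3{88}>-\frac1{28}$, because its numerator is at least $-\frac49$ and its denominator is at least $\frac{352}{27}$.

For $1/2<\rho<1$ all three quantities are positive. For $D_2$, note that $\rho-q^2$ is concave in $\rho$, positive at $1/3$ and zero at $1$. In either case

$$\|(1-u)\hat f_1+u\hat h\|^2-\kappa=(1-u)^2D_1+2u(1-u)D_3+u^2D_2\ge0\qquad(0\le u\le1).$$

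So the segment from $f_1$ to $h$ consists of good functions.

*Step 3: large distances.* Shifts and reflections of $\mathbb Z$ preserve goodness. The reflection $j\mapsto1-j$ fixes $h$ and maps $f_1$ to its shift by one. Hence a polygonal path of good functions runs from $f_1$ through all its positive shifts. At the $k$-th shift, $\hat f(0)=q\rho^{k-1}$, which tends to zero. By the intermediate value theorem, the path covers all $\delta\in[\delta_1,1/2)$.

*Step 4: back to the network.* Let $\nu=\lfloor M/2\rfloor$, and take a good $f$ with $\hat f(0)=1-2\delta$. Choose $R$ with $\sum_{|j|\le R}\hat f(j)^2\ge\kappa-\varepsilon$. Replace $f$ by its conditional expectation given $X_{-R},\dots,X_R$. This leaves $\hat f(j)$ unchanged for $|j|\le R$.

Given the patterns, draw independent signs $\sigma_i$ with means $f(\xi_i^{\nu-R},\dots,\xi_i^{\nu+R})$. By the weak law of large numbers,

$$N^{-1}\langle\sigma,\xi^{\nu+j}\rangle\to\hat f(j)\qquad(|j|\le R)$$

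in probability. The error terms below are also meant in probability. The case $j=0$ shows that changing $o(N)$ spins puts $\sigma$ at distance exactly $\lfloor\delta N\rfloor$ from $\xi^\nu$, and this does not affect the limits. By (1),

$$-\tfrac2NH_N(\sigma)\ge\kappa-\varepsilon-o(1).$$

On the other hand, in the notation of Section 3, $E\|W_{\{1,\dots,N\}}\|^2\le NM=o(N^2)$. So (5) gives

$$-\tfrac2NH_N(\xi^\nu)=\big\|m+N^{-1}W_{\{1,\dots,N\}}\big\|^2\le\kappa+o(1).$$

Hence $H_N(\sigma)-H_N(\xi^\nu)\le\varepsilon N/2+o(N)$. With probability tending to one, $\xi^\nu$ has no $(\varepsilon,\delta)$-barrier. □
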